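\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmx}{p_{\max}}
\newcommand{\U}{\textsc{u}}
\newcommand{\V}{\textsc{v}}
\newcommand{\alg}{\texttt{Rank1ElimKL}}
\newcommand{\oldalg}{\texttt{Rank1Elim}}

\title{A Short Regret Analysis for Bernoulli Rank-$1$ Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the position-based click model, the click probabilities of item-position pairs form a rank-$1$ matrix. Katariya, Kveton, Szepesv\'ari, Vernade and Wen introduced the algorithm \alg{} for learning the largest entry of this matrix, and gave a gap-dependent bound on its regret. We give a short, self-contained proof of their theorem, for the same algorithm and with the same leading constant. The proof uses one good event, that the confidence intervals contain their means. The rest is deterministic: a row survives a stage only if two confidence intervals cover its scaled gap, and one integral limits how much they can cover. The additive constant improves from $6e+82$ to $6e$. The argument also shows that the regret grows at most linearly in the inverse of the average reward $\mu$, even when some row or column has mean one.
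\end{abstract}

\section{Introduction}

A user clicks a search result only after noticing it and finding it attractive. The position-based model \citep{richardson,craswell} treats these as independent events, the first governed by the position and the second by the item. Learning the best item-position pair from clicks is then a \emph{rank-$1$ bandit} with $K$ rows and $L$ columns.

\citet{rank1} solved this problem with an elimination algorithm, \oldalg, whose $n$-step regret is $O((K+L)\mu^{-2}\Delta^{-1}\log n)$. Here $\Delta$ is the smallest gap, and $\mu$ is the smaller of the average row mean and the average column mean. \citet{bernoulli} equipped the algorithm with Kullback-Leibler (KL) confidence intervals and called the result \alg. Their main theorem replaces $\mu^{-2}$ by $(\mu\gamma)^{-1}$, where $\gamma=\max\{\mu,1-\pmx\}$ and $\pmx$ is the largest row or column mean.

The better bound came with a heavier proof. That proof starts from a scaling lemma for the KL divergence. In every stage it tracks four good events for the rows and four for the columns, and it controls them with two different tail inequalities, one of which is an extension of a theorem of \citet{klucb}. Two arguments by contradiction then locate the endpoints of the confidence intervals, and the regret is summed after conditioning on the active rows and columns.

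This paper makes three contributions. First, we show that one good event suffices, and that elimination follows from it by a covering argument. The scaling lemma, the events that locate the empirical means, the second tail inequality and the conditioning are not needed. Second, we bound the failure probability of this event directly from Markov's inequality. The bound allows the means to drift adaptively, as they do under \alg, so the proof relies on no result from the bandit literature. Third, at no extra cost, we obtain a smaller additive constant and a bound that is free of $\gamma$.

We write $[n]=\{1,\dots,n\}$ and $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with the usual conventions on the boundary. Logarithms are natural, $\min\emptyset=\infty$ and $1/\infty=0$.

\section{Setting}

A \emph{Bernoulli rank-$1$ bandit} is given by distributions $P_\U$ on $\{0,1\}^K$ and $P_\V$ on $\{0,1\}^L$, with mean vectors $\bar u$ and $\bar v$. The pairs $(u_t,v_t)$, $t\ge1$, are drawn independently from $P_\U\otimes P_\V$. In step $t$ the agent uses its past observations to pick a row $i_t$ and a column $j_t$, and it sees only the reward $u_t(i_t)v_t(j_t)$. Let $i^*$ and $j^*$ maximize $\bar u$ and $\bar v$; they need not be unique. Since $(i_t,j_t)$ is independent of $(u_t,v_t)$, the expected $n$-step regret is
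\begin{equation}\label{eq:regret}
R(n)=\E\sum_{t=1}^n\bigl(\bar u(i^*)\bar v(j^*)-\bar u(i_t)\bar v(j_t)\bigr).
\end{equation}
We call the $t$-th summand the \emph{cost} of step $t$. It lies in $[0,1]$.

\section{\alg{} Algorithm}

We analyze the algorithm of \citet{bernoulli} without modification. Its parameters are
\[
\delta=\log n+3\log\log n,\qquad n_{-1}=0,\qquad n_\ell=\lceil 16\cdot4^\ell\log n\rceil\quad(\ell\ge0).
\]
It maintains maps $h^\U_\ell:[K]\to[K]$ and $h^\V_\ell:[L]\to[L]$, which start as the identity. Their images $I_\ell$ and $J_\ell$ are the \emph{active} rows and columns. Stage $\ell=0,1,\dots$ consists of the rounds $s=n_{\ell-1}+1,\dots,n_\ell$, followed by an elimination.

\paragraph{Exploration.} In each round, draw $j$ uniformly from $[L]$, and \emph{explore} every row $i\in I_\ell$ by playing $(i,h^\V_\ell(j))$ once. Then draw $i$ uniformly from $[K]$, and explore every column $j\in J_\ell$ by playing $(h^\U_\ell(i),j)$ once.

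\paragraph{Elimination.} For $i\in I_\ell$, let $\hat u_\ell(i)$ be the average of the $n_\ell$ rewards obtained so far by exploring row $i$, and let
\[
W_\ell(i)=[W^-_\ell(i),W^+_\ell(i)]=\{q\in[0,1]:n_\ell\,d(\hat u_\ell(i),q)\le\delta\}.
\]
Let $k_\ell$ maximize $W^-_\ell$ over $I_\ell$. Eliminate every $i\in I_\ell$ with $W^+_\ell(i)\le W^-_\ell(k_\ell)$, and obtain $h^\U_{\ell+1}$ from $h^\U_\ell$ by replacing each eliminated value with $k_\ell$. Treat the columns in the same way.

\medskip
The intervals have positive length, so $k_\ell$ does not eliminate itself. Thus $I_{\ell+1}$ consists exactly of the rows of $I_\ell$ that were not eliminated. It is convenient to let the algorithm run forever, although only its first $n$ steps count in \eqref{eq:regret}.

\section{Analysis}

The row and column \emph{gaps} are $\Delta^\U_i=\bar u(i^*)-\bar u(i)$ and $\Delta^\V_j=\bar v(j^*)-\bar v(j)$. Let $\Delta^\U_{\min}$ and $\Delta^\V_{\min}$ be the smallest positive gaps of each kind, and put
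\[
\bar\Delta^\U_i=\begin{cases}\Delta^\U_i&\text{if }\Delta^\U_i>0,\\ \Delta^\V_{\min}&\text{otherwise,}\end{cases}
\qquad
\bar\Delta^\V_j=\begin{cases}\Delta^\V_j&\text{if }\Delta^\V_j>0,\\ \Delta^\U_{\min}&\text{otherwise.}\end{cases}
\]
Let $\pmx$ be the largest entry of $\bar u$ and $\bar v$, and define
\[
\mu=\min\Bigl\{\frac1K\sum_{i=1}^K\bar u(i),\ \frac1L\sum_{j=1}^L\bar v(j)\Bigr\},\qquad
\gamma=\max\{\mu,1-\pmx\}.
\]
We assume $\mu>0$, as otherwise the regret is zero. The proof uses only two properties of $\gamma>0$,
\begin{equation}\label{eq:gamma}
\mu\gamma\le1,\qquad \min\{1/\mu,\,4\pmx\}\le1/\gamma .
\end{equation}
The second holds because $4\pmx(1-\pmx)\le1$.

\begin{theorem}\label{thm:main}
For every $n\ge5$, \alg{} satisfies
\[
R(n)\le\frac{160}{\mu\gamma}\,H\log n+6e\,(K+L),
\qquad\text{where}\quad
H=\sum_{i=1}^K\frac1{\bar\Delta^\U_i}+\sum_{j=1}^L\frac1{\bar\Delta^\V_j}.
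\]
\end{theorem}

This is Theorem 1 of \citet{bernoulli}, with $6e$ in place of their $6e+82$. The gain over \oldalg{} comes from the fact that KL intervals are short near zero. We use this fact in a form that holds wherever the empirical mean lies, which is why the empirical means never have to be located.

\begin{lemma}\label{lem:length}
Let $p\in[0,1]$, $\eps>0$ and $W=\{q\in[0,1]:d(p,q)\le\eps\}$. For every $b\in(0,1]$, the length of $W\cap[0,b]$ is at most $\sqrt{2\eps\min\{1,4b\}}$.
\end{lemma}

\begin{proof}
Write $W=[W^-,W^+]\ni p$, and let $w$ be the length in question. We have $\partial_q d(p,q)=\frac{q-p}{q(1-q)}$, and $4q(1-q)\le\min\{1,4b\}$ on $[0,b]$. The integral of $|q-p|$ over any interval of length $w$ is at least $w^2/4$. Hence
\[
2\eps\ge d(p,W^-)+d(p,W^+)=\int_W\frac{|q-p|}{q(1-q)}\,\mathrm dq\ge\frac{w^2}{\min\{1,4b\}}.\qedhere
\]
\end{proof}

Appendix~\ref{sec:proof} proves Theorem~\ref{thm:main} along the following lines. The interval of row $i$ contains $c\,\bar u(i)$, with a factor $c\ge\mu$ common to all rows. If row $i$ survives, then its interval and that of an optimal row cover $[c\,\bar u(i),c\,\bar u(i^*)]$. By Lemma~\ref{lem:length}, the gaps of the survivors obey a bound that halves in every stage, and the regret is a geometric sum.

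The same proof removes $\gamma$. The value $1/(4\pmx)$ also satisfies \eqref{eq:gamma}, and one factor $\pmx$ can be saved in the cost of each step. As we check at the end of Appendix~\ref{sec:proof}, this gives
\begin{equation}\label{eq:sharper}
R(n)\le\frac{640\,\pmx^2}{\mu}\,H\log n+6e\,(K+L)\qquad(n\ge5).
\end{equation}
Consider the `needle in a haystack' of \citet{bernoulli}, where $K=L\ge2$, one row and one column have mean $\Delta$, and all other means are zero. The leading term of \eqref{eq:sharper} is $1280K^2\log n$ for every $\Delta\in(0,1]$, whereas that of Theorem~\ref{thm:main} is $320K^3\log n$ at $\Delta=1$.

\section{Related Work}

Apart from its additive constant, Theorem~\ref{thm:main} is due to \citet{bernoulli}, and theirs is the only earlier proof that we know. We keep three ideas from that paper and from \citet{rank1}: all row means are scaled by a common factor, the maps $h$ keep this factor above $\mu$, and the cost of a step splits into a row gap and a column gap. Deducing elimination from valid confidence intervals is the standard route when the intervals have a deterministic width \citep{auer,rank1}. Lemma~\ref{lem:length} lets us follow it with KL intervals. The estimate behind the lemma is the familiar local form of Pinsker's inequality; see, for example, \citet{gms} and \citet{simchilevi}.

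Our proof also settles two details in the arXiv version of \citet{bernoulli}. The deviation inequality quoted there assumes a fixed conditional mean, while the mean reward of a row changes as columns are eliminated, in a way that can depend on the earlier rewards of that row. Lemma~\ref{lem:deviation} in Appendix~\ref{sec:lemma} permits this dependence. In addition, the last estimate in their Lemma~4 yields the constant $5\cdot2^6=320$ as written. Summation by parts gives the stated $160$.

Lemma~\ref{lem:deviation} is an analogue of Theorem 10 of \citet{klucb}, with a fixed sample size and a random mean instead of the reverse. Its first step is the averaging argument of \citet{hoeffding}. Integrating over the exponential parameter is the method of mixtures \citep{robbins}, in which weights close to $1/\lambda$ are classical. Finite-time versions of the method were developed by \citet{balsubramani}, by \citet{kaufmann} for KL deviations in exponential families, and by \citet{howard}, whose framework includes averages of conditional means.

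Later work on rank-$1$ bandits studies other algorithms. \citet{zimmert} treat a more general factored model, and cancel drifting means by comparing arms in pairs. \citet{trinh} show that unimodal Thompson sampling is asymptotically optimal when the best pair is unique and $\bar u$ or $\bar v$ is positive. Neither result bounds the regret of \alg.

\section{Conclusions}

The regret bound of \alg{} follows from two properties of its confidence intervals: they contain the average conditional mean, and they are short near zero. Both have brief proofs by one-variable calculus. The argument also shows that the factor $1/\gamma$ can be replaced by a constant. We have not tried to optimize the leading constant, and we do not address the best finite-time dependence on $\mu$ among all algorithms.

\begin{thebibliography}{99}\small

\bibitem[Auer and Ortner(2010)]{auer}
P.~Auer and R.~Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 61, 2010.

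\bibitem[Balsubramani(2014)]{balsubramani}
A.~Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639, 2014.

\bibitem[Craswell et al.(2008)]{craswell}
N.~Craswell, O.~Zoeter, M.~Taylor and B.~Ramsey. An experimental comparison of click position-bias models. \emph{WSDM}, 2008.

\bibitem[Garivier and Capp\'e(2011)]{klucb}
A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.

\bibitem[Garivier et al.(2019)]{gms}
A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44, 2019.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Howard et al.(2021)]{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021.

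\bibitem[Katariya et al.(2017a)]{rank1}
S.~Katariya, B.~Kveton, C.~Szepesv\'ari, C.~Vernade and Z.~Wen. Stochastic rank-1 bandits. \emph{AISTATS}, 392--401, 2017. arXiv:1608.03023.

\bibitem[Katariya et al.(2017b)]{bernoulli}
S.~Katariya, B.~Kveton, C.~Szepesv\'ari, C.~Vernade and Z.~Wen. Bernoulli rank-1 bandits for click feedback. \emph{IJCAI}, 2001--2007, 2017. arXiv:1703.06513.

\bibitem[Kaufmann and Koolen(2021)]{kaufmann}
E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Richardson et al.(2007)]{richardson}
M.~Richardson, E.~Dominowska and R.~Ragno. Predicting clicks: Estimating the click-through rate for new ads. \emph{WWW}, 2007.

\bibitem[Robbins(1970)]{robbins}
H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1970.

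\bibitem[Simchi-Levi and Xu(2019)]{simchilevi}
D.~Simchi-Levi and Y.~Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

\bibitem[Trinh et al.(2020)]{trinh}
C.~Trinh, E.~Kaufmann, C.~Vernade and R.~Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. \emph{ALT}, 2020. arXiv:1912.03074.

\bibitem[Zimmert and Seldin(2018)]{zimmert}
J.~Zimmert and Y.~Seldin. Factored bandits. \emph{NeurIPS}, 2018. arXiv:1807.01488.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

If all gaps vanish, then $R(n)=0$. Otherwise $H\ge1$, and the claimed bound exceeds $100$ because $\mu\gamma\le1$. As $R(n)\le n$, we may assume that $n\ge100$. Then $\log^3n\le n$, that is, $\delta\le2\log n$. We argue for rows throughout; the columns are symmetric.

\paragraph{The good event.}
Fix a row $i$. Let $X_s$ be the reward from exploring it in round $s$, with $X_s=0$ if it is no longer active. If round $s$ belongs to stage $k$, then the mean of $X_s$ given the earlier rounds is $\bar u(i)\cdot\frac1L\sum_j\bar v(h^\V_k(j))$ when $i\in I_k$, and zero otherwise. The active sets are nested. So on the event $i\in I_\ell$, the variables $X_1,\dots,X_{n_\ell}$ have average $\hat u_\ell(i)$ and their conditional means have average $c_\ell\,\bar u(i)$, where
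\[
c_\ell=\sum_{k=0}^{\ell}\frac{n_k-n_{k-1}}{n_\ell}\cdot\frac1L\sum_{j=1}^L\bar v(h^\V_k(j)).
\]
For $n_\ell\le n/2$, Lemma~\ref{lem:deviation} therefore gives
\[
P\bigl(i\in I_\ell,\ c_\ell\,\bar u(i)\notin W_\ell(i)\bigr)
\le\frac{2e\,\bigl(1+2(1+\log n)\log n\bigr)}{n\log^3n}\le\frac{6e}{n\log n}.
\]
Let $\cE$ be the event that no such failure occurs, for any row or column, in any stage with $n_\ell\le n/2$. These stages satisfy $4^{\ell+2}\le n$, so there are at most $\log n$ of them. Hence $\cE$ fails with probability at most $6e(K+L)/n$, and its failure contributes at most $6e(K+L)$ to $R(n)$. From now on we fix an outcome in $\cE$.

\paragraph{Active gaps are small.}
Let $g_\ell=2^{1-\ell}/\sqrt{\mu\gamma}$. We claim that in every stage $\ell$ with $n_{\ell-1}\le n/2$:
\begin{enumerate}
\item[(a)] $\bar u(h^\U_\ell(i))\ge\bar u(i)$ for all $i\in[K]$, and $\bar v(h^\V_\ell(j))\ge\bar v(j)$ for all $j\in[L]$;
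\item[(b)] every active row and column has gap at most $g_\ell$.
\end{enumerate}
A round takes at least two steps, so these stages contain the first $n$ steps.

Both statements hold for $\ell=0$, since $g_0\ge2$. Suppose that they hold up to stage $\ell$ and that $n_\ell\le n/2$. By (a), $c:=c_\ell\ge\mu>0$. If row $i$ is eliminated in stage $\ell$, then
\[
c\,\bar u(i)\le W^+_\ell(i)\le W^-_\ell(k_\ell)\le c\,\bar u(k_\ell),
\]
which gives (a) for stage $\ell+1$.

Now let row $i$ survive stage $\ell$. The row $i^\circ=h^\U_\ell(i^*)$ is active, and it is optimal by (a). Put $a=c\,\bar u(i)$ and $b=c\,\bar u(i^*)$. Then $a\in W_\ell(i)$ and $b\in W_\ell(i^\circ)$, and survival implies $W^+_\ell(i)>W^-_\ell(i^\circ)$. The two intervals therefore cover $[a,b]$. We apply Lemma~\ref{lem:length} to both, with $\eps=\delta/n_\ell\le4^{-\ell}/8$, and then use $b\le c\,\pmx$, $c\ge\mu$ and \eqref{eq:gamma}:
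\[
\Delta^\U_i=\frac{b-a}{c}
\le\frac{2\sqrt{2\eps\min\{1,4b\}}}{c}
\le2^{-\ell}\sqrt{\frac{\min\{1/c,\,4\pmx\}}{c}}
\le g_{\ell+1}.
\]
This is (b) for stage $\ell+1$.

\paragraph{Summing the costs.}
Playing $(i,j)$ costs
\begin{equation}\label{eq:cost}
\bar v(j^*)\Delta^\U_i+\bar u(i)\Delta^\V_j\le\Delta^\U_i+\Delta^\V_j.
\end{equation}
Fix a row $i$, and consider those of the first $n$ steps that explore it. A stage with $g_\ell<\bar\Delta^\U_i$ contributes nothing: by (b), either row $i$ is inactive, or it and all active columns are optimal. This settles the case $\bar\Delta^\U_i=\infty$. Otherwise let $m\ge0$ be the last index with $g_m\ge\bar\Delta^\U_i$. By \eqref{eq:cost} and (b), exploring row $i$ in a stage $\ell\le m$ costs at most $g_m+g_\ell$ per round.

Put $B=(\log n)/(\mu\gamma)$, so that $n_\ell\, g_\ell\le64B/g_\ell+g_\ell$. Summation by parts bounds the total cost of exploring row $i$ by
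\begin{align*}
\sum_{\ell=0}^m(n_\ell-n_{\ell-1})(g_m+g_\ell)
&=2n_mg_m+\frac12\sum_{\ell<m}n_\ell\,g_\ell\\
&\le\frac{128B}{g_m}+32B\Bigl(\frac1{g_m}-\frac1{g_0}\Bigr)+g_m+g_0
\ \le\ \frac{160B}{\bar\Delta^\U_i}.
\end{align*}
The last step uses $32B/g_0=8g_0\log n\ge g_m+g_0$. Every step explores one row or one column, so on $\cE$ the first $n$ steps cost at most $160BH$. \qed

\paragraph{Proof of \eqref{eq:sharper}.}
We may again assume $H\ge1$. For $n<100$, the bound follows from $R(n)\le n\,\pmx^2$. For $n\ge100$, run the proof above with $1/(4\pmx)$ in place of $\gamma$; this value satisfies \eqref{eq:gamma} because $\mu\le\pmx$. The left side of \eqref{eq:cost} is at most $\pmx(\Delta^\U_i+\Delta^\V_j)$, so the bound on the total cost on $\cE$ gains a factor $\pmx$. \qed

\section{Technical Lemma}\label{sec:lemma}

\begin{lemma}\label{lem:deviation}
Let $X_1,\dots,X_N\in\{0,1\}$ be adapted to a filtration $(\cF_s)_{s=0}^N$, and let $p_s=\E[X_s\mid\cF_{s-1}]$. Put $\hat p=\frac1N\sum_sX_s$ and $\bar p=\frac1N\sum_sp_s$. Then, for every $\delta>1$,
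\[
P\bigl(N\,d(\hat p,\bar p)>\delta\bigr)\le2e\,\bigl(1+\delta\log(2eN)\bigr)\,e^{-\delta}.
\]
\end{lemma}

\begin{proof}
By the symmetry $X_s\mapsto1-X_s$, it suffices to prove half of this bound for the event $A=\{\hat p>\bar p,\ N d(\hat p,\bar p)>\delta\}$. Let $S=N\hat p$ and
\[
f(\lambda)=\lambda S-N\log(1-\bar p+\bar pe^\lambda),\qquad\lambda\ge0.
\]
The AM-GM inequality gives $e^{f(\lambda)}\le\prod_se^{\lambda X_s}/(1-p_s+p_se^\lambda)$. Each factor has conditional mean one, so $\E e^{f(\lambda)}\le1$ for every fixed $\lambda$. With $r=\bar pe^\lambda/(1-\bar p+\bar pe^\lambda)$, we have $f'=S-Nr$ and $f''=-Nr(1-r)$. Thus $f$ is concave, and since $f(0)=0$,
\begin{equation}\label{eq:slope}
f'(\lambda)\le\min\{N,\,f(\lambda)/\lambda\}\qquad(\lambda>0).
\end{equation}

On $A$ we have $S\ge1$, and $f$ increases on an interval $[0,\lambda^*)$, possibly unbounded, to its supremum $Nd(\hat p,\bar p)>\delta$. Let $\tau\in(0,\lambda^*)$ satisfy $f(\tau)=\delta-1$. We claim that $f'(\tau)>1/2$. If not, then $0\le f'\le1/2$ on $[\tau,\lambda^*)$. There both $Nr=S-f'$ and $N(1-r)=N-S+f'$ are at least $f'$. One of $r$ and $1-r$ is at least $1/2$, so $f'\le-2f''$. This leads to the contradiction
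\[
1<\int_\tau^{\lambda^*}f'\,\mathrm d\lambda\le2f'(\tau)\le1.
\]

The claim and \eqref{eq:slope} give $\tau<2\delta$. Using \eqref{eq:slope} once more, we find that on $A$,
\[
e^{\delta-1}=1+\int_0^\tau f'e^f\,\mathrm d\lambda
\le1+\int_0^{2\delta}\min\{N,\delta/\lambda\}\,e^{f(\lambda)}\,\mathrm d\lambda .
\]
The right side is a nonnegative random variable with expectation at most $1+\delta+\delta\log(2N)$. Markov's inequality gives $P(A)\le e^{1-\delta}\bigl(1+\delta\log(2eN)\bigr)$.
\end{proof}

\end{document}
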